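# Tight Stability Bounds for Graph Neural Networks over the Air: Fading Accumulates as Depth over Width Squared

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph neural network over the air (AirGNN) exchanges messages through wireless links, so fading and noise perturb its output. The known stability bound is an expansion for weak impairments. Relative to the gain of the network, its fading constant is proportional to $ndL^2$, for $n$ nodes, maximal degree $d$ and $L$ layers. We prove bounds with no remainder term. For nonnegative shift operators and nonnegative fading with a finite fourth moment, $ndL^2$ is replaced by $1+L/F^2$, where $F$ is the number of features per layer. The bound allows arbitrary dependence between links and extends to higher moments. Matching lower bounds determine the worst-case error up to constant factors, including its fading, mean-gain and noise terms. They also show that the error becomes exponentially large beyond a depth of order $F^2$. A moment condition is necessary: if only the fading variance is known, the error can grow like $L/F$.

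## I. Introduction

Graph neural networks (GNNs) can run on a physical network because each node needs only weighted sums of its neighbors' signals. A wireless medium forms these sums by superposition, at the price of random gains and additive noise. Gao and Gündüz [1] introduced AirGNNs to model this implementation. Their main stability result [1, Thm. 2] concerns integral Lipschitz filters of order $K$ and constant $C_L$, and a $C_\sigma$-Lipschitz nonlinearity. For fading with mean $\mu$ and variance $\delta^2$, and noise with variance $\epsilon^2$, it states

$$
\mathbb E\|\Phi_{\rm air}-\Phi\|^2\le G^2L^2C_L^2\Big[\big((n+K-1)(1-\mu)^2+nd\,\delta^2\big)\|x\|^2+n\epsilon^2\Big]+\text{higher-order terms}. \tag{1}
$$

Here $G=C_\sigma^LF^{L-1}$ bounds the gain of the nominal network. The higher-order terms are not quantified. Hence (1) gives no guarantee under Rayleigh fading, for which $\delta/\mu\approx0.52$.

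Integral Lipschitz filters were used in [2] to study deterministic graph perturbations. Random link losses were analyzed for filters in [3] and for GNNs in [4]–[6]. The stability bounds of [5], [6] are first order and, like (1), grow with the graph size and with $L^2$. The variance bounds of [1], [4] measure the spread around the mean output, not the distance to the nominal output. More recent work treats random inputs under edge perturbations [7] and transferability across wireless graphs [8]. For analog neural hardware, [9], [10] study how noise propagates through layers and how averaging over neurons suppresses it. We know of no earlier result that determines the worst-case error of an AirGNN in terms of its depth and width.

Averaging over features suggests that wide networks should tolerate fading. The obstacle is that a nonlinearity can rectify a zero-mean fluctuation into a bias common to all features, and averaging does not remove a bias. Our main observation is that rectification adds up slowly: it is additive in the $q$th power of the $L^q$ norm. With $q=4$, its effect over $L$ layers is absorbed by two errors that are unavoidable. The contributions are as follows.

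(i) *Bounds without remainder (Sections III-B and III-C).* We bound the mean-square error of filters and networks for every $\mu$, $\delta$ and $\epsilon$ (Theorems 1 and 2).

(ii) *The depth–width law (Section III-C).* Our main result, Theorem 3, shows that fading accumulates as $1+L/F^2$. On regular graphs we gain a further factor $1/d$.

(iii) *Tightness (Section III-D).* Theorem 4 gives matching lower bounds for every fading law in the class. Proposition 1 shows that a bound on the variance alone does not give the law.

(iv) *Wireless channels (Section IV).* We derive guarantees for Rayleigh fading and for truncated channel inversion.

In the regime of Theorem 4(ii), the coefficients compare as follows after division by $G^2C_L^2$. The last column is exact up to constant factors.

| Term | Bound (1) | This paper |
|---|---|---|
| Fading, $\delta^2\Vert x\Vert^2$ | $L^2nd$ | $1+L/F^2$ |
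| Mean gain, $(1-\mu)^2\Vert x\Vert^2$ | $L^2(n+K-1)$ | $L^2K$ |
| Noise, $\epsilon^2$ | $L^2n$ | $n$ |

The proofs use two classical tools. One is the smoothness inequality for $L^q$ martingales [11], which was applied to random matrix products in [12]. The other is Stein's maximal inequality [13], [14]. Section V concludes, and the appendices contain the proofs.

## II. Graph Neural Networks over the Air

We use the model of [1]. Let $S=(s_{ij})$ be a symmetric $n\times n$ graph shift operator and let $d=\max_j\sum_i s_{ij}^2$. For an adjacency matrix, $d$ is the maximal degree. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_q$ for the $L^q$ norm of a real random variable.

**Communication channel.** Starting from $x^{(0)}=x$, round $k$ of communication produces

$$
x^{(k)}=S^{(k)}x^{(k-1)}+\mathbf n^{(k)},\qquad S^{(k)}_{ij}=h^{(k)}_{ij}s_{ij},\qquad \mathbf n^{(k)}\sim\mathcal N(0,\epsilon^2I).
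$$

Every coefficient has the law of a random variable $h$ with mean $\mu>0$ and variance $\delta^2$. Channels are independent across rounds, filters and layers, and the noise is independent of the fading. Each theorem specifies the dependence allowed between links within a round. Reciprocity, $h^{(k)}_{ij}=h^{(k)}_{ji}$, is always allowed.

**Graph filter over the air (AirGF).** The AirGF with parameters $\alpha_0,\dots,\alpha_K$ outputs $H_{\rm air}x=\sum_k\alpha_kx^{(k)}$. Its nominal counterpart is $Hx=\sum_k\alpha_kS^kx$.

**AirGNN.** Let $F_0=F_L=1$ and $F_\ell=F$ for $0<\ell<L$. With $x_0^1=x$, layer $\ell$ computes

$$
x_\ell^f=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}H^{fg}_{{\rm air},\ell}\,x^g_{\ell-1}\Big),\qquad f=1,\dots,F_\ell .
$$

The output is $\Phi_{\rm air}=x_L^1$. The nominal output $\Phi$ uses the nominal filters. The pointwise nonlinearity $\sigma$ is $C_\sigma$-Lipschitz with $\sigma(0)=0$.

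## III. Stability Analysis

### A. Filter Frequency Response over the Air

Following [1], the frequency response of an AirGF is $f(\lambda)=\sum_{k=0}^K\alpha_k\lambda_1\cdots\lambda_k$. A nonconstant polynomial is unbounded on $\mathbb R^K$, so conditions on $f$ require a frequency range. Fix

$$
r\ge\max\{1,\ \|S\|,\ \mu\|S\|\}.
$$

The eigenvalues of the random shifts $S^{(k)}$ may lie outside $[-r,r]$.

**Definition 1** (Integral Lipschitz AirGF). An AirGF is integral Lipschitz with constant $C_L$ if, for all $\lambda\in[-r,r]^K$,

$$
|f(\lambda)|\le1,\qquad \|\nabla f(\lambda)\|\le C_L,\qquad \|\lambda\odot\nabla f(\lambda)\|\le C_L .
$$

These are the conditions of [1, Def. 3] when its two frequency vectors coincide. All filters below satisfy them. Put

$$
a_k=|\alpha_k|r^k,\qquad T_k=\sum_{m=k}^Ka_m .
$$

By Lemma 1 in Appendix F, Definition 1 is equivalent to

$$
T_0\le1,\qquad \sum_{k=1}^KT_k^2\le C_L^2. \tag{2}
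$$

Since $T_k\le1$, we can always take $C_L^2\le K$.

### B. Stability of AirGFs

Define $\tau=\delta^2d/r^2$ and $\omega=C_L^2(1+\tau)^{K-1}$.

**Theorem 1.** *Suppose that, in each round, the coefficients of links entering the same node are uncorrelated. Then, for every $x$,*

$$
\mathbb E\|H_{\rm air}x-Hx\|^2\le\big(KC_L^2(1-\mu)^2+\omega\tau\big)\|x\|^2+\omega\,n\epsilon^2/r^2 .
$$

*Proof.* See Appendix A.

The signal terms do not involve $n$. Moreover $d\le\|S\|^2\le r^2$, so $\tau\le\delta^2$ on every graph. On a $d$-regular graph, $\tau\le\delta^2/d$, and a higher degree improves the bound.

### C. Stability of AirGNNs

Define

$$
G=C_\sigma^LF^{L-1},\qquad \beta=L\sqrt K\,C_L|1-\mu|,\qquad \Theta=1+\sqrt F\sum_{t=1}^{L-1}(C_\sigma F)^{-t}.
$$

If $C_\sigma\ge1$ and $F\ge2$, then $\Theta\le1+\sqrt2$ at every depth. The first bound uses only second moments and places no sign condition on $S$ or $h$.

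**Theorem 2.** *In the setting of Theorem 1, let $\Pi=(1+\omega\tau)(1+\omega\tau/F)^{L-1}$. Then*

$$
\big(\mathbb E\|\Phi_{\rm air}-\Phi\|^2\big)^{1/2}\le G\Big[\beta\|x\|+\sqrt{(\Pi-1)\|x\|^2+\Pi\,\Theta^2\omega\,n\epsilon^2/r^2}\Big].
$$

*Proof.* See Appendix B.

For weak fading, $\Pi-1\approx\omega\tau(1+(L-1)/F)$. The main theorem gains another factor $F$ in the depth term. It assumes that $S$ and $h$ are nonnegative. This holds for adjacency matrices with Rayleigh, Rician, Nakagami or on–off channels. Write

$$
\delta_q=\|h/\mu-1\|_q,\qquad \gamma_q=\|h/\mu\|_q .
$$

**Theorem 3.** *Let $S$ have nonnegative entries, let $h\ge0$, and let $q\ge4$ with $\delta_q<\infty$. Consider either of the following cases.*

*(a) The graph is arbitrary, and the links of a round may be arbitrarily dependent. Set*
$$\Gamma=(q-1)^2C_L^2\,\delta_q^2\gamma_q^{2K-2}.$$

*(b) $S$ is the adjacency matrix of a $d$-regular graph, and different edges fade independently. Set*
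$$\Gamma=2(q-1)^2\sqrt K\,C_L\,\delta_q^2\gamma_q^{2K-2}/d .$$

*Let $M=(1+\Gamma)^2\exp\big(\Gamma(1+\Gamma)L/F^2\big)$. Then, for all $L$, $F$ and $x$,*

$$
\big(\mathbb E\|\Phi_{\rm air}-\Phi\|^q\big)^{1/q}\le G\Big[\beta\|x\|+\sqrt{56\,M\,\Gamma\Big(1+\frac L{F^2}\Big)}\;\|x\|+\Theta\,C_L\gamma_q^{K-1}\sqrt{8(q-1)Mn}\;\frac{\epsilon}{r}\Big].
$$

*Proof.* See Appendix C.

The three terms come from the mean gain, the fading and the noise. For a fixed fading law and filter order, $M$ stays bounded as long as $L=O(F^2)$. In that range, depth changes the relative fading bound only by a constant factor. The numerical constants are not optimized, and Theorem 2 gives smaller values for small networks.

### D. Tightness of the Bounds

Fix an even $n$, a depth $L\ge2$, constants $C_L^2\le K$ and $X>0$, and $r=C_\sigma=1$. Fix also a fading law $h\ge0$ with $\mu\le1$ and $\delta>0$, where links are reciprocal and different edges fade independently. Define the worst-case normalized error

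$$
\mathcal R=\sup\ G^{-2}\,\mathbb E\|\Phi_{\rm air}-\Phi\|^2 .
$$

The supremum is over all nonnegative symmetric $S$ with $\|S\|\le1$, all admissible filters and nonlinearities, and all inputs with $\|x\|=X$.

**Theorem 4.** *Let $B\ge1$. Suppose that $K\delta^2\le B$ and that the kurtosis $\mathbb E(h-\mu)^4/\delta^4$ is at most $B$. Write $\asymp$ for equality up to positive factors that depend only on $B$.*

*(i) If $\mu=1$ and $\epsilon=0$, then for all $L\ge2$ and $F\ge1$,*

$$
\log\Big(1+\frac{\mathcal R}{X^2}\Big)\asymp C_L^2\delta^2\Big(1+\frac L{F^2}\Big).
$$

*(ii) If $F\ge2$, $\ 1-\mu\le1/(2KL)$ and $C_L^2\delta^2L/F^2\le B$, then for all $\epsilon\ge0$,*

$$
\mathcal R\asymp C_L^2\Big[\Big(KL^2(1-\mu)^2+\Big(1+\frac L{F^2}\Big)\delta^2\Big)X^2+n\epsilon^2\Big].
$$

*Proof.* See Appendix D.

Part (i) identifies a critical depth of order $F^2/(C_L^2\delta^2)$. Below it the normalized error is bounded, and above it the error grows exponentially. Part (ii) shows that no term in the table of Section I can be reduced. In particular, width cannot remove the constant in $1+L/F^2$, which comes from rectification in the first layer.

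Bound (1) describes the fading only through $\mu$ and $\delta$. Such a description cannot yield the $L/F^2$ law.

**Proposition 1.** *Let $L\ge2$ and $0<\delta^2\le F/(5L)$. There are a two-point law $h>0$ with mean $1$ and variance $\delta^2$, a noiseless AirGNN with $K=C_L=d=r=1$ and $C_\sigma=1/F$, and an input $x\neq0$, such that*

$$
\mathbb E\|\Phi_{\rm air}-\Phi\|^2\ge\frac{\delta^2L}{36F}\,G^2\|x\|^2 .
$$

*Moreover, for $1\le q<3$, no bound $c_q\delta_q^2(1+L/F^2)G^2\|x\|^2$ on this error holds for all $F$, even when $L=F^2$ and $\delta_q$ is small.*

*Proof.* See Appendix E.

The term $L/F$ in Theorem 2 is therefore optimal under the hypotheses of that theorem.

**Remark 1.** Theorem 3 needs different filters to use independent channels. Theorem 2 remains valid if the transmissions of each input feature are shared by all output features. With such sharing, Example A of Appendix D attains Theorem 2 with equality when $K=1$, $\mu=1$ and $\epsilon=0$.

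## IV. AirGNNs with and without CSI

**Without channel state information (CSI).** Let the fading be Rayleigh, and let receivers divide by its mean. Then $\mu=1$, $\delta^2=4/\pi-1$, and the kurtosis is below $3.25$. Theorem 4(i) applies with constants that depend only on $K$. Although the fading is not weak, a high degree makes its effect small.

**Corollary 1.** *In case (b) of Theorem 3, assume this Rayleigh model with $\epsilon=0$ and $L\le dF^2$. For every $q\ge4$ there is a constant $c_{K,q}$ such that, for $0<p<1$, with probability at least $1-p$,*

$$
\|\Phi_{\rm air}-\Phi\|\le c_{K,q}\,p^{-1/q}\,G\sqrt{\frac{1+L/F^2}{d}}\;\|x\| .
$$

*Proof.* Take $C_L^2\le K$. Then $\Gamma d$ and $M$ are bounded in terms of $K$ and $q$. Apply Theorem 3 and Markov's inequality. ∎

**With CSI.** The truncated channel inversion of [1] makes $h$ Bernoulli with success probability $\rho$. Dividing by $\rho$ at the receivers gives $\mu=1$ and $\delta^2=(1-\rho)/\rho$, and multiplies $\epsilon$ by $1/\rho$. This removes the term $\beta$. Theorem 3(a) then applies even when outages are correlated, for example when a node is silent on all of its links at once.

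## V. Conclusion

We replaced the asymptotic stability bound for AirGNNs by bounds with no remainder, and proved matching lower bounds. For nonnegative fading with bounded kurtosis, the worst-case error accumulates as $1+L/F^2$, independently of the graph size. Three questions remain open. We do not know whether a moment of order $3\le q<4$ suffices, whether the law extends to signed shift operators, or what the optimal dependence on $d$ is in Theorem 3(b).

## Appendix A: Proof of Theorem 1

Put $c_m=\alpha_mr^m$, $P^{(k)}=S^{(k)}/r$ and $P=\mathbb EP^{(k)}=\mu S/r$, so that $\|P\|\le1$. Empty products equal $I$. Then $H_{\rm air}x=\tilde Hx+\eta$, where

$$
\tilde H=\sum_{m=0}^Kc_mP^{(m)}\cdots P^{(1)},\qquad \eta=\sum_{k=1}^Kr^{-k}R_k\mathbf n^{(k)},\qquad R_k=\sum_{m\ge k}c_mP^{(m)}\cdots P^{(k+1)}. \tag{3}
$$

Let $\bar H=\mathbb E\tilde H=\sum_mc_mP^m$. By (2), $\|H\|\le1$ and $\|\bar H\|\le1$.

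**Mean gain.** Since $|\mu^k-1|\le k|1-\mu|\max(1,\mu)^{k-1}$,

$$
\|\bar H-H\|\le|1-\mu|\sum_kka_k=|1-\mu|\sum_{k\ge1}T_k\le\sqrt K\,C_L|1-\mu|. \tag{4}
$$

**Fading.** Let $Q_k=\sum_{m\ge k}c_mP^{m-k}$ and $u^{(k)}=P^{(k)}\cdots P^{(1)}u$. Telescoping each product gives

$$
(\tilde H-\bar H)u=\sum_{k=1}^KD_k,\qquad D_k=Q_k(P^{(k)}-P)u^{(k-1)}. \tag{5}
$$

The $D_k$ are martingale differences, and $\|Q_k\|\le T_k$. For a fixed vector $y$, the hypothesis on links gives

$$
\mathbb E\|(P^{(k)}-P)y\|^2=\delta^2r^{-2}\sum_{i,j}s_{ij}^2y_j^2\le\tau\|y\|^2 .
$$

Hence $\mathbb E\|P^{(k)}y\|^2\le(1+\tau)\|y\|^2$. By orthogonality,

$$
\mathbb E\|(\tilde H-\bar H)u\|^2\le\tau\sum_kT_k^2(1+\tau)^{k-1}\|u\|^2\le\omega\tau\|u\|^2. \tag{6}
$$

**Noise.** Given the fading, the terms of $\eta$ are independent and centered. Minkowski's inequality gives $\mathbb E\|R_k\mathbf n^{(k)}\|^2\le T_k^2(1+\tau)^{K-1}n\epsilon^2$. Since $r\ge1$,

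$$
\mathbb E\|\eta\|^2\le\omega\,n\epsilon^2/r^2. \tag{7}
$$

The vectors $(\bar H-H)x$, $(\tilde H-\bar H)x$ and $\eta$ are orthogonal in $L^2$. Combining (4), (6) and (7) proves the theorem. ∎

## Appendix B: Proof of Theorem 2

**Normalization.** For $\ell\ge1$, divide the features of layer $\ell$ by $C_\sigma^\ell F^{\ell-1}$. The normalized features satisfy $\tilde y_0=x$, $\Phi_{\rm air}=G\tilde y_L$ and

$$
\tilde y_\ell^f=\sigma_\ell\Big(\frac1{F_{\ell-1}}\sum_g\tilde H_\ell^{fg}\tilde y_{\ell-1}^g+\rho_\ell^f\Big),\qquad \rho_\ell^f=(C_\sigma F)^{1-\ell}\sum_g\eta_\ell^{fg}. \tag{8}
$$

Each $\sigma_\ell$ is $1$-Lipschitz and vanishes at $0$. Put $\theta_\ell=\sqrt{F_{\ell-1}}\,(C_\sigma F)^{1-\ell}$, so that $\sum_\ell\theta_\ell=\Theta$. Let $\mathcal F_\ell$ be generated by the channels of layers $1,\dots,\ell$.

Define $\bar y$ and $y$ by (8) with no noise, using the filters $\bar H$ and $H$ respectively. All their features have norm at most $\|x\|$. By (4), each layer increases $\max_f\|\bar y^f_\ell-y^f_\ell\|$ by at most $\sqrt KC_L|1-\mu|\,\|x\|$. Therefore

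$$
\|\bar y_L-y_L\|\le\beta\|x\|. \tag{9}
$$

**Random part.** Define $s_0=\|x\|^2$ and

$$
s_\ell=(1+\omega\tau/F_{\ell-1})\,s_{\ell-1}+\theta_\ell^2\,\omega n\epsilon^2/r^2 .
$$

We claim that $\mathbb E\|\tilde y_\ell^f\|^2\le s_\ell$ and $\mathbb E\|\tilde y_\ell^f-\bar y_\ell^f\|^2\le s_\ell-s_0$.

Assume both hold at layer $\ell-1$. The argument of $\sigma_\ell$ in (8) equals $F_{\ell-1}^{-1}\sum_g\bar H_\ell^{fg}\tilde y^g_{\ell-1}$ plus a term that is centered given $\mathcal F_{\ell-1}$. By (6), (7) and independence over $g$, the mean square of that term is at most $s_\ell-s_{\ell-1}$. It is orthogonal to every $\mathcal F_{\ell-1}$-measurable vector. Since $\|\bar H_\ell^{fg}\|\le1$ and $\sigma_\ell$ is $1$-Lipschitz, both claims follow at layer $\ell$.

Finally, $s_L\le\Pi(\|x\|^2+\Theta^2\omega n\epsilon^2/r^2)$. The triangle inequality and (9) complete the proof. ∎

## Appendix C: Proof of Theorem 3

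We keep the notation of (3), (5) and (8). The bound (9) still holds, since it does not use the hypothesis on links. Inequalities, absolute values, squares and suprema of vectors are taken entrywise.

**Dominating filters.** For each filter, redefine $a_0=1-T_1\ge|\alpha_0|$, so that $\sum_ma_m=1$. Put

$$
\tilde A=\sum_ma_mP^{(m)}\cdots P^{(1)},\qquad A=\sum_ma_mP^m,\qquad Q_k^+=\sum_{m\ge k}a_mP^{m-k}.
$$

Because $S\ge0$ and $h\ge0$, we have $|\tilde H|\le\tilde A$, $|\bar H|\le A$ and $|Q_k|\le Q_k^+$ entrywise. Also $\|A\|\le1$. In case (b), the entries of $P$ are at most $1/d$, and its row and column sums are at most $1$.

**Entrywise norms.** For a random vector $u$, let $[u]$ be the deterministic vector with entries $\|u_i\|_q$. Minkowski's inequality gives $(\mathbb E\|u\|^q)^{1/q}\le\|[u]\|$. It also gives $[Wu]\le W[u]$ for every deterministic nonnegative matrix $W$. Define

$$
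N(u)=\sup_{j\ge0}\,[P^ju]\quad\text{in case (a)},\qquad N(u)=[u]\quad\text{in case (b)}.
$$

In both cases $N$ is subadditive and $[u]\le N(u)$. Since $A$ commutes with $P$, we have $N(Au)\le AN(u)$. Lemma 3 gives

$$
\|N(u)\|^2\le8\|[u]\|^2. \tag{10}
$$

If $u,\ u+D_1,\ u+D_1+D_2,\dots$ is a martingale, Lemma 2 gives

$$
N\Big(u+\sum_kD_k\Big)^2\le N(u)^2+(q-1)\sum_kN(D_k)^2. \tag{11}
$$

The same inequality holds with $[\,\cdot\,]$ in place of $N$.

**Envelopes.** Given nonnegative deterministic vectors $\zeta_t^g$ at some layer $t$, define for $\ell>t$

$$
(\zeta_\ell^f)^2=\frac1{F_{\ell-1}}\sum_g(A_\ell^{fg}\zeta^g_{\ell-1})^2\quad\text{in case (a)},\qquad (\zeta_\ell^f)^2=\frac1{F_{\ell-1}}\sum_gA_\ell^{fg}\big((\zeta^g_{\ell-1})^2\big)\quad\text{in case (b)}.
$$

Jensen's inequality and the stated bounds on $A$ and $P$ give, in both cases,

$$
\Big(\frac1{F_{\ell-1}}\sum_gA_\ell^{fg}\zeta^g_{\ell-1}\Big)^2\le\frac1{F_{\ell-1}}\sum_g(A_\ell^{fg}\zeta^g_{\ell-1})^2\le(\zeta_\ell^f)^2,\qquad \|\zeta_\ell^f\|\le\max_g\|\zeta^g_{\ell-1}\|. \tag{12}
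$$

**Step 1: Fluctuation created by one layer.** Let $u^g$ and $w^g$ be $\mathcal F_{\ell-1}$-measurable, with $|u^g|\le w^g$ and $N(w^g)^2\le\kappa\,(\zeta^g_{\ell-1})^2$ for a scalar $\kappa$. Let $\tilde W$ stand for either $\tilde H$ or $\tilde A$, and put

$$
\xi^f=\frac1{F_{\ell-1}}\sum_g\big(\tilde W_\ell^{fg}-\mathbb E\tilde W_\ell^{fg}\big)u^g .
$$

We claim that

$$
(q-1)\,N(\xi^f)^2\le\frac{\Gamma\kappa}{F_{\ell-1}}\,(\zeta_\ell^f)^2. \tag{13}
$$

By (5), $F_{\ell-1}\xi^f$ is a sum of terms $D_k$, one for each $g$ and $k$. They are martingale differences when the rounds are revealed one at a time. We fix $g$ and omit it from the notation.

*Case (a).* Expand an entry of $P^jD_k$ as a sum over walks. Each summand contains one factor $h/\mu-1$ from round $k$ and one factor $h/\mu$ from each earlier round. These factors are independent of each other and of $\mathcal F_{\ell-1}$. Apply Minkowski's inequality conditionally on $\mathcal F_{\ell-1}$, and then unconditionally, to get

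$$
[P^jD_k]\le\delta_q\gamma_q^{k-1}\sum_{m\ge k}a_m[P^{j+m}w]. \tag{14}
$$

For every $m'\le m$ we have $[P^{j+m}w]\le P^{m'}N(w)$. Write $1=T_k+\sum_{m'<k}a_{m'}$. Use this inequality with $m'=m$ on the first part, and with each $m'<k$ on the second. This yields

$$
\sum_{m\ge k}a_m[P^{j+m}w]\le T_k\sum_{m\ge k}a_mP^mN(w)+T_k\sum_{m'<k}a_{m'}P^{m'}N(w)=T_k\,AN(w).
$$

Thus $N(D_k)\le\delta_q\gamma_q^{K-1}T_kAN(w)$. Now (11), (2) and the definition of $\zeta_\ell^f$ give (13).

*Case (b).* Split $D_k$ further by revealing the edges of round $k$ one at a time. An edge contributes two terms, one for each direction. For entry $i$, the squared $L^q$ norms of these increments therefore sum to at most

$$
2\delta_q^2\sum_{j,j'}(Q_k^+)_{ij}^2\,P_{jj'}^2\,[u^{(k-1)}]_{j'}^2 .
$$

We have $(Q_k^+)_{ij}\le T_k$ and $P_{jj'}\le1/d$. Minkowski's and Jensen's inequalities give $[u^{(k-1)}]^2\le\gamma_q^{2k-2}P^{k-1}([w]^2)$. Since $Q_k^+P^k\le A$, the sum is at most

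$$
\frac2d\,\delta_q^2\gamma_q^{2K-2}\,T_k\,\big(A([w]^2)\big)_i .
$$

Apply Lemma 2 to all increments and use $\sum_{k\ge1}T_k\le\sqrt KC_L$. This gives (13).

**Step 2: The dominating linear network.** Let $w_t^g\ge0$ be $\mathcal F_t$-measurable, and start the envelopes from $\zeta_t^g=N(w_t^g)$. For $\ell>t$ define $w_\ell^f=F_{\ell-1}^{-1}\sum_g\tilde A_\ell^{fg}w^g_{\ell-1}$. We claim that

$$
N(w_\ell^f)^2\le M\,(\zeta_\ell^f)^2\qquad(t\le\ell\le L). \tag{15}
$$

Write $w_\ell^f=\bar w_\ell^f+\xi_\ell^f$, where $\bar w_\ell^f=\mathbb E[w_\ell^f\mid\mathcal F_{\ell-1}]$. Define scalars by $p_{t+1}=1$, $s_{t+1}=\Gamma$ and

$$
p_{\ell+1}=p_\ell+s_\ell/F,\qquad s_{\ell+1}=\Gamma(p_\ell+s_\ell)/F .
$$

We show by induction that

$$
N(\bar w_\ell^f)^2\le p_\ell(\zeta_\ell^f)^2,\qquad (q-1)N(\xi_\ell^f)^2\le s_\ell(\zeta_\ell^f)^2 .
$$

For $\ell=t+1$ these follow from (12) and (13). Assume them at layer $\ell$. Then (11) gives $N(w_\ell^f)^2\le(p_\ell+s_\ell)(\zeta_\ell^f)^2$, so (13) gives the bound on $\xi_{\ell+1}^f$. Next,

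$$
\bar w_{\ell+1}^f=\frac1F\sum_gA^{fg}_{\ell+1}\bar w_\ell^g+\frac1F\sum_gA^{fg}_{\ell+1}\xi_\ell^g .
$$

Given $\mathcal F_{\ell-1}$, the first sum is fixed, and the terms of the second are independent and centered. Hence (11) and (12) give the bound on $\bar w_{\ell+1}^f$.

It remains to solve the recursion. It implies $s_\ell\le\Gamma p_\ell$ for every $\ell>t$. For $\ell\ge t+2$ we then have $s_\ell\le\Gamma(1+\Gamma)p_\ell/F$, and so

$$
p_{\ell+1}\le\big(1+\Gamma(1+\Gamma)/F^2\big)p_\ell .
$$

Since $p_{t+2}\le1+\Gamma$, we obtain $p_\ell+s_\ell\le(1+\Gamma)p_\ell\le M$. This proves (15).

**Step 3: The fading error.** Let $\hat y$ be the network (8) with the same fading and no noise. Put $e_\ell^f=\hat y_\ell^f-\bar y_\ell^f$. Apply Step 2 with $t=0$ and $w_0=|x|$. By induction, $|\hat y_\ell^f|\le w_\ell^f$. The Lipschitz property gives $|e_\ell^f|\le|b_\ell^f+\xi_\ell^f|$, where now

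$$
b_\ell^f=\frac1{F_{\ell-1}}\sum_g\bar H_\ell^{fg}e^g_{\ell-1},\qquad \xi_\ell^f=\frac1{F_{\ell-1}}\sum_g(\tilde H_\ell^{fg}-\bar H_\ell^{fg})\,\hat y^g_{\ell-1}.
$$

By (13) and (15),

$$
[\xi_\ell^f]\le\nu_\ell\,\zeta_\ell^f,\qquad \nu_\ell^2=\frac{\Gamma M}{(q-1)F_{\ell-1}} .
$$

We construct scalars $\chi_\ell$ with $[b_\ell^f]^2\le\chi_\ell(\zeta_\ell^f)^2$, starting from $\chi_1=0$. Write $|b_\ell^g+\xi_\ell^g|=\phi^g+\psi^g$, where $\phi^g$ is the conditional mean given $\mathcal F_{\ell-1}$. Lemma 4 gives

$$
[\phi^g]^2\le\big(\chi_\ell^{q/2}+(4\nu_\ell^2)^{q/2}\big)^{2/q}(\zeta_\ell^g)^2,\qquad [\psi^g]\le2\nu_\ell\,\zeta_\ell^g .
$$

Moreover,

$$
|b_{\ell+1}^f|\le\frac1F\sum_gA^{fg}_{\ell+1}\phi^g+\frac1F\sum_gA^{fg}_{\ell+1}\psi^g .
$$

Given $\mathcal F_{\ell-1}$, the $\phi^g$ are fixed and the $\psi^g$ are independent and centered. By Lemma 2 and (12), we may take

$$
\chi_{\ell+1}=\big(\chi_\ell^{q/2}+(4\nu_\ell^2)^{q/2}\big)^{2/q}+\frac{4(q-1)\nu_\ell^2}{F}. \tag{16}
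$$

The first term describes rectification. The second is the fluctuation that survives averaging over features. The triangle inequality in $\ell_{q/2}$ gives $((\alpha+\alpha')^{q/2}+c^{q/2})^{2/q}\le(\alpha^{q/2}+c^{q/2})^{2/q}+\alpha'$ for nonnegative numbers. Induction in (16) therefore yields

$$
\chi_L\le4\Big(\sum_{\ell<L}\nu_\ell^q\Big)^{2/q}+\frac{4(q-1)}F\sum_{\ell<L}\nu_\ell^2\le\Gamma M\Big[\frac4{q-1}\Big(1+\frac{L^{2/q}}F\Big)+\frac4F+\frac{4L}{F^2}\Big].
$$

Since $q\ge4$,

$$
\frac{L^{2/q}}F\le\frac{\sqrt L}F\le\frac12\Big(1+\frac L{F^2}\Big).
$$

Consequently $\chi_L+(q-1)\nu_L^2\le7\,\Gamma M(1+L/F^2)$. Lemma 2 gives $[e_L]^2\le(\chi_L+(q-1)\nu_L^2)\zeta_L^2$. By (10) and (12), $\|\zeta_L\|^2\le8\|x\|^2$. Hence

$$
\|[\hat y_L-\bar y_L]\|^2\le56\,\Gamma M\,(1+L/F^2)\,\|x\|^2. \tag{17}
$$

**Step 4: The noise error.** Put $\Delta_\ell^f=|\tilde y_\ell^f-\hat y_\ell^f|$. Then

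$$
\Delta_\ell^f\le\frac1{F_{\ell-1}}\sum_g\tilde A_\ell^{fg}\Delta^g_{\ell-1}+|\rho_\ell^f| .
$$

Thus $\Delta_L$ is at most the sum, over $t=1,\dots,L$, of the outputs of the linear networks of Step 2 started from $w_t^g=|\rho_t^g|$. By (10), (12) and (15),

$$
\|[\Delta_L]\|\le\sqrt{8M}\sum_{t=1}^L\max_g\|[\rho_t^g]\| .
$$

By (3), an entry of $\rho_t^g$ is a linear combination of independent Gaussian variables, with coefficients determined by the fading. Minkowski's inequality gives $\|(R_k)_{ij}\|_q\le\gamma_q^{K-1}(Q_k^+)_{ij}$. Also $\sum_{i,j}(Q_k^+)_{ij}^2\le nT_k^2$. A standard Gaussian variable has $L^q$ norm at most $\sqrt{q-1}$. Conditioning on the fading and applying Minkowski's inequality in $L^{q/2}$ to the conditional variance gives

$$
\|[\rho_t^g]\|^2\le(q-1)\,\theta_t^2\,\gamma_q^{2K-2}C_L^2\,n\epsilon^2/r^2 .
$$

Therefore

$$
\|[\tilde y_L-\hat y_L]\|\le\Theta\,C_L\gamma_q^{K-1}\sqrt{8(q-1)Mn}\;\epsilon/r. \tag{18}
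$$

Combining (9), (17) and (18) by the triangle inequality, and multiplying by $G$, proves the theorem. ∎

## Appendix D: Proof of Theorem 4

Below, $c$ and $C$ denote positive constants that depend only on $B$. In both parts of the theorem,

$$
\mu^K\ge\tfrac34,\qquad \delta_4^2\le2\sqrt B\,\delta^2,\qquad \gamma_4^{2K}\le(1+3\delta_4^2)^K\le C,
$$

where the last bound uses Lemma 2. Also $C_L^2\delta^2\le K\delta^2\le B$.

**Upper bounds.** Apply Theorem 3(a) with $q=4$, so that $\Gamma\le CC_L^2\delta^2$. In part (i) this gives $\mathcal R/X^2\le se^s$ with $s=CC_L^2\delta^2(1+L/F^2)$, and $\log(1+se^s)\le2s$. In part (ii), $M$ and $\Theta$ are bounded, and the upper bound follows directly.

**Lower bounds.** Let $S$ be the adjacency matrix of a perfect matching, let $x=X\mathbf 1/\sqrt n$, and put $a=C_L/\sqrt K\le1$. On one edge, let $Z=h^{(1)}\cdots h^{(K)}$ be the product of the coefficients seen by one filter.

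*Example A.* Take $\sigma(t)=t$, and let every filter be $(1-a)I+aS^K$. Condition (2) holds, and $\Phi=Gx$. The noise adds an orthogonal error, so we may set it to zero.

On each edge, a filter then multiplies its input by $1-a+aZ$. This factor has mean $m=1-a(1-\mu^K)$ and variance

$$
v=a^2\big((\mu^2+\delta^2)^K-\mu^{2K}\big)\ge C_L^2\delta^2\mu^{2K-2}.
$$

Let $Y_\ell$ be the average of the normalized features of layer $\ell$ on that edge, divided by the input value. Then $\mathbb EY_L=m^L$. Independence of the filters and the Cauchy–Schwarz inequality give

$$
\mathbb E[Y_\ell^2\mid\mathcal F_{\ell-1}]\ge\Big(m^2+\frac v{F_\ell F_{\ell-1}}\Big)Y_{\ell-1}^2 .
$$

Hence

$$
\mathcal R\ge\big[(1-m^L)^2+(m^2+v/F^2)^L-m^{2L}\big]X^2. \tag{19}
$$

For Remark 1, note that with shared transmissions all features of a layer coincide. When $\mu=1$, this gives $\mathbb EY_L^2=(1+v)(1+v/F)^{L-1}$.

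*Example B.* Take $\sigma$ to be the ReLU. Let every first-layer filter be $\frac a2(\mu^KI-S^K)$, and let all later filters be $I$. Condition (2) holds. The nominal first-layer preactivations are nonpositive, so $\Phi=0$.

At a given node, each first-layer preactivation of the AirGNN has the form

$$
U=\frac{aX}{2\sqrt n}(\mu^K-Z)+V .
$$

Given the fading, $V$ is centered Gaussian with standard deviation $\frac{a\epsilon}2\big(\sum_{k=1}^K\prod_{j>k}(h^{(j)})^2\big)^{1/2}$. Since $\mathbb EU=0$, the mean output at the node is $G\,\mathbb EU_+=G\,\mathbb E|U|/2$. Jensen's inequality gives $\mathcal R\ge n(\mathbb E|U|)^2/4$.

Because $V$ is conditionally symmetric, $\mathbb E|U|$ is at least the mean absolute value of either summand. Convexity of the Euclidean norm gives $\mathbb E|V|\ge C_L\epsilon\,\mu^{K-1}/\sqrt{2\pi}$.

For the other summand, put $Z'=Z/\mu^K-1$. Then $\|Z'\|_2^2\ge K\delta^2$, and Lemma 2 gives

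$$
\|Z'\|_4^2\le3K\delta_4^2\gamma_4^{2K-2}\le CK\delta^2 .
$$

By Hölder's inequality, $\mathbb E|Z'|\ge\|Z'\|_2^3/\|Z'\|_4^2\ge c\sqrt K\delta$. Therefore

$$
\mathcal R\ge c\,C_L^2\max\{\delta^2X^2,\ n\epsilon^2\}. \tag{20}
$$

*Part (i).* Here $m=1$, and (19) gives

$$
\log(1+\mathcal R/X^2)\ge L\log(1+C_L^2\delta^2/F^2)\ge c\,C_L^2\delta^2L/F^2 .
$$

By (20), the same quantity is at least $c\,C_L^2\delta^2$. Averaging the two bounds proves the claim.

*Part (ii).* Here $1-m\le1/(2L)$, so $m^L\ge1/2$. Also $1-\mu^K\ge\frac34K(1-\mu)$. It follows that

$$
1-m^L\ge\tfrac38L\sqrt KC_L(1-\mu),\qquad (m^2+v/F^2)^L-m^{2L}\ge\frac{Lv}{4F^2}.
$$

Substituting these into (19) and averaging with (20) proves the claim. ∎

## Appendix E: Proof of Proposition 1

Let $p=1/(4FL)$ and $h=1+s(J-p)$, where $J$ is Bernoulli with parameter $p$ and $0<s\le F$. Then $h>0$, $\mu=1$ and $\delta^2=p(1-p)s^2$. Every variance in the stated range arises in this way.

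Take a single reciprocal edge, let every filter be $S$, and put

$$
\sigma(t)=1-|t/F-1|,\qquad x=F\mathbf 1 .
$$

Then $G^2\|x\|^2=2$, and every nominal feature equals $\mathbf 1$. Both nodes of the AirGNN carry the same value, which we write as $1-e_\ell^f$ with $e_\ell^f\ge0$.

For $\ell\ge2$, let $\bar e$ be the average of the $e_{\ell-1}^g$. Then

$$
e_\ell^f=|\xi-\bar e|,\qquad \xi=\frac sF\sum_g(J^g-p)(1-e^g_{\ell-1}).
$$

Since $\xi$ is conditionally centered,

$$
\mathbb E[e_\ell^f\mid\mathcal F_{\ell-1}]=\bar e+2\,\mathbb E[(\xi-\bar e)_+\mid\mathcal F_{\ell-1}] .
$$

Keep only the events on which exactly one $J^g$ equals $1$, and use $t_+\ge t$ on them. Put $p_1=Fp(1-p)^{F-1}$, $s'=s(1/F-p)$ and $m_\ell=\mathbb Ee_\ell^f$. We obtain

$$
m_\ell\ge m_{\ell-1}+2p_1\big(s'-(1+s')m_{\ell-1}\big).
$$

The parameters satisfy $\frac7{32L}\le p_1\le\frac1{4L}$ and $\frac{7s}{8F}\le s'\le1$. In particular, the right side is increasing in $m_{\ell-1}$. Iterating from $m_1\ge0$ gives

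$$
m_L\ge\frac{s'}{1+s'}\Big(1-\big(1-2p_1(1+s')\big)^{L-1}\Big)\ge\frac{7s}{16F}\big(1-e^{-7/32}\big)\ge\frac s{12F}.
$$

The mean-square error divided by $G^2\|x\|^2$ is therefore at least $s^2/(144F^2)\ge\delta^2L/(36F)$.

For the last claim, take $s=1$ and $L=F^2$. Then $\delta_q^2\le(2p)^{2/q}\le F^{-6/q}$. The ratio of the normalized error to $\delta_q^2$ is at least $F^{6/q-2}/144$, which is unbounded when $q<3$. ∎

## Appendix F: Lemmas and Proofs

**Lemma 1.** *Definition 1 is equivalent to (2).*

*Proof.* On $[-r,r]^K$ we have $|f|\le T_0$, $|\lambda_k\partial_kf|\le T_k$ and $|\partial_kf|\le T_k/r\le T_k$. Choose $\lambda_1,\dots,\lambda_K\in\{-r,r\}$ in turn so that all nonzero terms of $f$ have the same sign. At this point $|f|=T_0$, and $|\lambda_k\partial_kf|=T_k$ for every $k$. ∎

**Lemma 2** (Rio [11]). *Let $q\ge2$ and $Y,D\in L^q$ with $\mathbb E[D\mid Y]=0$. Then*
$$\|Y+D\|_q^2\le\|Y\|_q^2+(q-1)\|D\|_q^2 .$$

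We apply this published inequality repeatedly along martingales.

**Lemma 3** (Stein [13]). *Let $P$ be symmetric with nonnegative entries and $\|P\|\le1$. For every vector $u\ge0$,*
$$\Big\|\sup_{j\ge0}P^ju\Big\|^2\le8\|u\|^2 .$$

*Proof.* We recall Rota's argument [14] to obtain the constant. Perron vectors of the connected components give a unit vector $v>0$ with $Pv\le v$. Add a nonnegative diagonal matrix to $P$ to obtain $P'$ with $P'v=v$.

The kernel $Q_{ij}=P'_{ij}v_j/v_i$ is Markov and reversible for the law $(v_i^2)$. Let $(X_j)$ be its stationary chain and put $\varphi_i=u_i/v_i$. Then

$$
Y_j=\mathbb E[\varphi(X_0)\mid X_j,X_{j+1},\dots]=(Q^j\varphi)(X_j)
$$

is a reverse martingale, and $\mathbb E[Y_j\mid X_0]=(Q^{2j}\varphi)(X_0)$. Doob's $L^2$ inequality gives

$$
\Big\|\sup_jP^{2j}u\Big\|\le\Big\|\sup_j(P')^{2j}u\Big\|\le\Big\|\sup_jY_j\Big\|_2\le2\|u\| .
$$

Apply the same bound to $Pu$ for the odd powers, and add the squares. ∎

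**Lemma 4** (Rectification). *Let $b,\xi\in L^q$, where $b$ is $\mathcal F$-measurable and $\mathbb E[\xi\mid\mathcal F]=0$. Put $\phi=\mathbb E[\,|b+\xi|\mid\mathcal F]$ and $\psi=|b+\xi|-\phi$. Then*

$$
\|\phi\|_q^q\le\|b\|_q^q+2^q\|\xi\|_q^q,\qquad \|\psi\|_q\le2\|\xi\|_q .
$$

*Proof.* Let $s=1$ if $b\ge0$ and $s=-1$ otherwise. Then

$$
|b+\xi|=s\xi+\max\{|b|,\ -|b|-2s\xi\}\le s\xi+\max\{|b|,\ 2|\xi|\}.
$$

The term $s\xi$ has conditional mean zero. Jensen's inequality therefore gives

$$
\mathbb E\phi^q\le\mathbb E\max\{|b|,2|\xi|\}^q\le\mathbb E|b|^q+2^q\,\mathbb E|\xi|^q .
$$

For the second bound, put $\Delta=|b+\xi|-|b|$. Then $|\Delta|\le|\xi|$ and $\psi=\Delta-\mathbb E[\Delta\mid\mathcal F]$. ∎
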